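# The length of the interior-point path in a Leontief exchange economy, and the cost of following it

Claude

*Autonomous unpublished manuscript*

## Abstract

Dang, Ye and Zhu proved that, for a Leontief economy in which each trader owns one good, a randomly perturbed interior-point homotopy has a smooth path leading to a quasi-equilibrium. In this paper we extend their theorem to arbitrary endowments and make it quantitative. For every economy with $n$ traders, $m$ goods and rational data, a Las Vegas algorithm follows the path to prices whose excess demand is at most $\epsilon$. Its expected running time is
$$\min\Big\{\tbinom{n+m}{m},\ O(\log(m/\epsilon))^{2m}\Big\}$$
times a polynomial in the input length. We also show that this form of bound is inherent in the path. Let $m\ge3$, $n\ge6m$, and let $\epsilon$ be below a fixed negative power of $m$. Then the worst-case expected length of the path, in logarithmic coordinates, lies between $(cq)^{m-2}$ and $(Cq)^{m+2}\log^3(1/\epsilon)$, where $q=\min\{n/m,\log^2(1/\epsilon)\}$ and $c,C$ are absolute constants.

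## 1 Introduction

In the exchange model of Walras, and of Arrow and Debreu [2], traders sell their endowments and spend the proceeds on the bundles they like best. The problem is to find prices at which these purchases are compatible with the supply.

We consider $n$ traders and $m\ge2$ goods. Trader $i$ owns a bundle $w_i\in R^m_+$ and has the Leontief utility $\min_{j:a_{ij}>0}x_{ij}/a_{ij}$, where $a_i\in R^m_+$. Let $A$ and $W$ be the $n\times m$ matrices with rows $a_i^T$ and $w_i^T$, and let $\mathbf 1$ denote a vector of ones. Throughout the paper we make

**Assumption 1** *Every $a_i$ is nonzero, and every good has unit supply: $W^T\mathbf 1=\mathbf 1$.*

The case $W=I$ is the *pairing model*. For it, Dang, Ye and Zhu [7, Theorem 6] proved that their homotopy has a unique smooth *primary path* to a quasi-equilibrium, for almost every small perturbation $\alpha$. They observed that the path can turn back many times. They gave no bound on its turning points, its length, or the cost of following it.

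We bound all three, for the same homotopy and arbitrary $W$. For an accuracy $0<\epsilon\le1$, put
$$\Lambda=\lceil\ln(m/\epsilon)\rceil+7,\qquad D=\min\Big\{(n+m)^2\tbinom{n+m}{m},\ (36\Lambda)^{2m}\Big\}.\tag{1}$$
Let $\alpha$ be uniformly distributed on $[-\frac12,\frac12]^m$. The economy itself is arbitrary and may be degenerate. Our results are as follows.

- Almost surely the primary path exists, converges to a single quasi-equilibrium, and has $O\big(m(n+m)^2\binom{n+m}{m}\big)$ turning points (Theorem 2).
- Its expected length up to accuracy $\epsilon$, in logarithmic coordinates and from an easily computed starting point, is $O(m\Lambda^3D)$ (Theorem 3).
- For rational data, a predictor-corrector algorithm reaches accuracy $\epsilon$ in an expected $D\cdot\mathrm{poly}(m,\Lambda)$ iterations, each of polynomial bit cost (Theorem 4).
- For $m\ge3$, $n\ge6m$ and $\epsilon\le m^{-C}$, some economies have a path of length at least $(c\min\{n/m,\Lambda^2\})^{m-2}$ (Theorem 5).

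The second term of $D$ depends neither on the number of traders nor on their data. Here and below, $C$ and $c$ are positive absolute constants whose values may change, and $\|\cdot\|$ is the Euclidean or operator norm.

## 2 Characterization of exact and approximate equilibria

At prices $p>0$, the total demand and the excess demand are
$$d(p)=\sum_i\frac{w_i^Tp}{a_i^Tp}\,a_i,\qquad z(p)=d(p)-\mathbf 1.$$
Walras' law $p^Tz(p)=0$ holds. In particular $0\le p_jd_j(p)\le\mathbf 1^Tp$.

Write $U,P,Y$ for the diagonal matrices of vectors $u,p,y$. A *quasi-equilibrium* is a solution of
$$UAp=Wp,\quad P(\mathbf 1-A^Tu)=0,\quad A^Tu\le\mathbf 1,\quad u,p\ge0,\quad p\ne0.\tag{2}$$
For $W=I$ this is system (3) of [7]. A solution with $Ap>0$ is an equilibrium, and this condition is automatic when $A>0$.

**Definition 1** *An $\epsilon$-equilibrium is a vector $p>0$ with $z(p)\le\epsilon\mathbf 1$.*

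At such prices every trader buys an exactly optimal bundle. By Walras' law, the unsold goods are worth at most $\epsilon\mathbf 1^Tp$.

## 3 Connection to earlier algorithms

The pairing model already encodes bimatrix games [6]. Leontief economies have no fully polynomial approximation scheme unless PPAD is solvable in polynomial time [12], and with general endowments their exact equilibria are FIXP-hard [10]. Superpolynomial dependence on the dimension is therefore to be expected.

The worst-case bounds known to us are of two kinds. Simplicial and grid methods [19, 11] have bounds containing a power of $1/\epsilon$ whose exponent grows with the dimension. Algebraic methods run in polynomial time for a fixed number of goods (Devanur and Kannan [8]) or of traders (Garg, Mehta, Vazirani and Yazdanbod [10]), but the degree of the polynomial grows with that number. For instance, applying [17] to Definition 1 gives a factor $(mn)^{O(m)}$. In (1), the base of the exponential involves neither $n$ nor a power of $1/\epsilon$. We know of no earlier bound with this property for general Leontief economies.

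Probability-one homotopies go back to [5]. Zhan and Dang [24] constructed smooth paths for a wider class of utilities. The closest complexity analysis is that of Attias, Dagan, Daskalakis, Yao and Zampetakis [3]. They bound the length and the conditioning of homotopy paths for randomly perturbed smooth maps. On worst-case maps in dimension $m$, their running time is $(C/\epsilon)^{O(m)}$, for bounded smoothness parameters.

We borrow several techniques. Combining Taylor truncation with Bézout's theorem, and making Sard's theorem quantitative in this way, are ideas of Yomdin [22, 23]. Averaging the cost of a homotopy by integral geometry follows Shub and Smale [20]. High-order predictors are well established [1, 13]. Section 7 uses a variant of Newman's rational function [16]. Its nested oscillations are in the tradition of lower bounds for pivoting methods, such as [18].

Our results have two limits. In the pairing model the bounds on the path are new, but the running time $4^n\,\mathrm{poly}$ does not beat enumerating the $2^n$ supports in Ye's characterization [21]. That characterization is not available for general $W$. Also, our lower bound uses general endowments, and it concerns this path rather than all algorithms.

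## 4 Homotopy and convergence of the primary path

Let $\|\alpha\|_\infty\le\frac12$. For $u,y,p\ge0$ and $0\le t<1$, consider
$$UAp=tWp,\qquad Yp=(1-t)\mathbf 1,\qquad A^Tu+y=\mathbf 1+t(1-t)\alpha.\tag{3}$$
For $W=I$ this is the homotopy of [7].

**Definition 2** *A primary path is a smooth simple path of solutions of (3) that starts at $t=0$ and along which $t\to1$.*

Every solution has $p>0$, so $u$ and $y$ are determined by $(p,t)$. Eliminating them leaves
$$\big(1+t(1-t)\alpha_j\big)p_j=1-t+t\,p_jd_j(p),\qquad j=1,\dots,m.\tag{4}$$
Put $b_j=1+t\alpha_j\in[\frac12,\frac32]$ and $\lambda=t/(1-t)$. From (4) and Walras' law,
$$\lambda z_j(p)=b_j-\frac1{p_j},\qquad\sum_jb_jp_j=m,\qquad\frac89(1-t)\le p_j\le\mathbf 1^Tp\le2m.\tag{5}$$

For $t>0$ we use the coordinates $\xi=(x,\theta)=(\ln p,\ln\lambda)\in R^N$, where $N=m+1$. Then (4) becomes $F(\xi)=\alpha$, with
$$F_j(\xi)=(1+\lambda)z_j(p)+\Big(1+\frac1\lambda\Big)\Big(\frac1{p_j}-1\Big).$$
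The map $F$ does not depend on $\alpha$. Call $\alpha$ *regular* if it is a regular value of $F$. By Sard's theorem, almost every $\alpha$ is regular. A *turning point* is a point of the path at which the partial Jacobian $F_x$ is singular.

**Lemma 1** *Let $t_0=1/(100m)$. For $0\le t\le t_0$, system (4) has exactly one solution. It is analytic in $t$ and has $\|x\|_\infty\le0.1$. If $t>0$, then $|\det F_x|\ge1$ there.*

**Proof** The solutions are the fixed points of
$$T_j(x)=\ln\frac{1-t+t\,p_jd_j(p)}{1+t(1-t)\alpha_j}.$$
If $\mathbf 1^Tp\le3m$, then $\|T(x)\|_\infty\le0.1$. This applies to every solution and to every point of the cube $\|x\|_\infty\le1$.

The nonzero terms of $p_jd_j$ are $a_{ij}p_j(w_i^Tp)/(a_i^Tp)$. The gradients in $x$ of $\ln p_j$, $\ln w_i^Tp$ and $\ln a_i^Tp$ are probability vectors. Hence $\|\nabla_x(p_jd_j)\|_1\le3p_jd_j$, and $\|T'\|_\infty\le1/11$ on the cube. The contraction principle and the implicit function theorem give the first assertions.

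Finally,
$$F_j-\alpha_j=\frac{1+t(1-t)\alpha_j}{t(1-t)}\big(e^{T_j(x)-x_j}-1\big).$$
At the solution, $F_x$ is therefore $T'-I$ with its rows multiplied by numbers greater than 3. So $|\det F_x|\ge(30/11)^m$. ∎

To count points on the path we use

**Theorem 1** *(Multihomogeneous Bézout theorem; Morgan and Sommese [15]) Divide the variables of a square polynomial system into groups of sizes $n_1,\dots,n_r$. Suppose that equation $i$ has degree at most $q_{il}$ in group $l$. Then the number of isolated complex solutions is at most the coefficient of $\prod_l\zeta_l^{n_l}$ in $\prod_i\sum_lq_{il}\zeta_l$.*

Let $\Delta=\lambda\prod_jp_j\prod_i(a_i^Tp)$. For an integer $k\ge1$, let $\mathcal R_k$ be the space of functions $G(\xi)$ for which $\Delta^kG$ is a real polynomial in $(p,\lambda)$ of degree at most $k(n+m+2)$. Then $F_j,p_j,\lambda\in\mathcal R_1$, and
$$\mathcal R_k\subset\mathcal R_{k+1},\qquad\mathcal R_k\mathcal R_l\subset\mathcal R_{k+l},\qquad\frac{\partial}{\partial\xi_j}\mathcal R_k\subset\mathcal R_{k+1}.\tag{6}$$

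**Lemma 2** *Let $G\in\mathcal R_k$ and $\beta\in R$. At most $Ck(n+m)^2\binom{n+m}{m}$ real points $\xi$ are isolated among the complex solutions of $F=\alpha$, $G=\beta$.*

**Proof** Distinct such points give distinct isolated solutions $(\bar u,p,\lambda)$ of
$$\bar u_i\,a_i^Tp=w_i^Tp,\qquad\lambda(1+\lambda)p_j\big((A^T\bar u)_j-1\big)+(1+\lambda)(1-p_j)=\alpha_j\lambda p_j,\qquad\Delta^k(G-\beta)=0.$$
In the groups $\bar u,p,\lambda$, the first $n+m$ equations have degrees at most $(1,1,2)$. The last has degrees at most $k(n+m+2)$ times these. Theorem 1 gives the bound $2k(n+m+2)(n+m+1)\binom{n+m}{m}$. ∎

**Theorem 2** *For every regular $\alpha\in[-\frac12,\frac12]^m$, system (3) has exactly one primary path. It is real analytic and has at most $Cm(n+m)^2\binom{n+m}{m}$ turning points. Along it, $(u,p)$ converges to a solution of (2).*

**Proof** By regularity and Lemma 1, the solutions of (3) form an analytic one-dimensional manifold with exactly one boundary point, at $t=0$. The component of that point is a half-line. By (5), the solutions with $t\le\bar t$ form a compact set for each $\bar t<1$. Hence $t\to1$ along the half-line, which is thus the unique primary path.

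The function $G=\det F_x$ lies in $\mathcal R_{2m}$. It is analytic along the path and nonzero for small $t$, so it vanishes on no subarc. Near a point of the path, the complex solutions of $F=\alpha$ form the complexification of the path. Every turning point is therefore an isolated complex solution of $F=\alpha$, $G=0$, and Lemma 2 applies.

After its last turning point, the path is the graph of a semialgebraic function $t\mapsto(u,y,p)$. This function is bounded, by (3), (5) and Assumption 1. Each of its coordinates is monotone near $t=1$, being semialgebraic, and so has a limit. The limit satisfies the equations (3) with $t=1$ and has $\mathbf 1^Tp\ge2m/3$. It therefore solves (2). ∎

## 5 Length of the primary path

Let $\Gamma$ be the arc of the primary path from $t=t_0$ to the first point with $\lambda=100/\epsilon$. Let $\ell$ be its Euclidean length in the coordinates $\xi$. By (5),
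$$z(p)\le\tfrac\epsilon2\mathbf 1\quad\text{at every point of the path with }\lambda\ge3/\epsilon,\tag{7}$$
and $\Gamma\subset[-\Lambda+2,\Lambda-2]^N$. Define
$$Q=[-\Lambda,\Lambda]^N,\qquad Q_r=\{\xi+\zeta:\ \xi\in Q,\ \zeta\in\mathbb C^N,\ \|\zeta\|_\infty\le r\}.$$
The following bound is the reason that the number of traders drops out.

**Lemma 3** *All functions in $\mathcal R_k$ are holomorphic near $Q_1$, and $|F_j|\le e^{5\Lambda}$ on $Q_1$.*

**Proof** For complex $|\zeta|\le1$ we have $\mathrm{Re}\,e^\zeta>1/6$ and $|e^{\pm\zeta}|<3$. Let $p$ correspond to a point of $Q$, and let $\tilde p_j=p_je^{\zeta_j}$. Since the data are nonnegative,
$$|a_i^T\tilde p|\ge a_i^Tp/6,\qquad|w_i^T\tilde p|\le3w_i^Tp.$$
So $\Delta$ has no zero on $Q_1$, and $|d_j(\tilde p)|\le18d_j(p)\le18me^{2\Lambda}\le e^{3\Lambda}$. It follows that $|F_j|\le(1+3e^\Lambda)(1+e^{3\Lambda})+(1+3e^\Lambda)^2\le e^{5\Lambda}$. ∎

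Next we prove an averaged Bézout bound for analytic maps. It holds in every dimension $N\ge1$.

**Lemma 4** *Let $f_1,\dots,f_N$ be holomorphic near $Q_{1/2}$ and real on $Q$. Suppose that $|f_j|\le e^{k_j}$ on $Q_{1/2}$, with integers $k_j\ge1$. Then*
$$\int_{Q\cap\{\|f\|_\infty\le1\}}|\det f'|\,d\xi\le\prod_{j=1}^N(256\Lambda k_j).$$

**Proof** Divide $Q$ into $(8\Lambda)^N$ cubes of side $1/4$, and fix one. Write $f_j=P_j+R_j$, where $P_j$ is the Taylor polynomial of total degree $2k_j$ at the center.

By Cauchy's estimate, the homogeneous part of $f_j$ of degree $l$ is at most $e^{k_j}2^{-l}$ in modulus on the polydisc of radius $1/4$. Hence $|R_j|\le1$ on that polydisc. Cauchy's estimate in the direction of a sign vector then gives $\|\nabla R_j\|_1\le8$ on the cube. So an $r\times r$ minor of $R'$ is at most $8^r$ in modulus. Multilinearity and Laplace expansion give
$$|\det f'|\le\sum_{|S|=|S'|}8^{N-|S|}\Big|\det\frac{\partial P_S}{\partial\xi_{S'}}\Big|,$$
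where $S,S'$ range over the subsets of $\{1,\dots,N\}$.

Where $\|f\|_\infty\le1$, we have $\|P\|_\infty\le2$. Fix the variables outside $S'$. By the area formula [9] and Bézout's theorem, the integral of the displayed minor in $\xi_{S'}$ over $\{\|P_S\|_\infty\le2\}$ is at most $4^{|S|}\prod_{j\in S}2k_j$. Each of the at most $4^N$ terms thus contributes at most $8^N\prod_jk_j$. Now sum over the cubes. ∎

Put $Z_\alpha=Q\cap F^{-1}(\alpha)$, and let $\alpha$ be uniform on $[-\frac12,\frac12]^m$. For smooth $G$ and measurable $\phi\ge0$, the coarea formula [9] reads
$$\mathbb E\int_{Z_\alpha}\phi\,|dG|=\int_{Q\cap\{\|F\|_\infty\le1/2\}}\phi\,|\det(F,G)'|\,d\xi.\tag{8}$$
Say that $G$ *has size $k$* if $G\in\mathcal R_k$ and $|G|\le e^k$ on $Q_{1/2}$. It then also has every larger size.

**Lemma 5** *If $G$ has size $k$, then*
$$\mathbb E\int_{Z_\alpha\cap\{G\ge e^{-k}\}}|d\ln G|\le Ck^2\Lambda D.$$

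**Proof** For $\beta\ge e^{-k}$, let $I(\beta)$ be the value of (8) when $\phi$ is the indicator of $\{|G|\le\beta\}$. Nonsingular solutions are isolated over $\mathbb C$, so the area formula and Lemma 2 give
$$I(\beta)\le C\beta k(n+m)^2\tbinom{n+m}{m}.$$
Lemmas 3 and 4, applied to $f=(F,G/\beta)$, give
$$I(\beta)\le512\beta k\Lambda(1280\Lambda^2)^m.$$
Since $1280<36^2$, we have $I(\beta)\le C\beta k\Lambda D$. On $\{\beta/e\le G\le\beta\}$ we have $|d\ln G|\le(e/\beta)|dG|$. Sum over $\beta=e^{-k+1},\dots,e^k$. ∎

**Theorem 3** *For every economy satisfying Assumption 1, $\mathbb E\,\ell\le Cm\Lambda^3D$.*

**Proof** We have $\ell\le\sum_j\int_{Z_\alpha}|d\xi_j|$. Apply Lemma 5 to the functions $e^{\xi_j}$, which have size $\Lambda+1$. ∎

## 6 High-order path-following algorithm

A bound on length does not bound the number of iterations, because the path may bend sharply or pass close to another branch. We first bound its condition number. We then use a predictor whose order is proportional to the logarithm of that bound.

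Let $X$ be the vector of signed maximal minors of $F'$, so that $F'X=0$. Put $\Omega=X^TX=\det(F'F'^T)$. Lemma 3 and Cauchy's estimates give
$$\|F'\|,\|F''\|\le e^{7\Lambda},\qquad|X_j|\le e^{7m\Lambda},\qquad|\Omega|\le e^{15m\Lambda}\qquad\text{on }Q_{3/4}.\tag{9}$$
Call $\alpha$ *good* if it is regular and $\Omega\ge e^{-10m\Lambda}$ on $\Gamma$.

**Lemma 6** *With probability at least $3/4$, $\alpha$ is good.*

**Proof** Let $\beta=e^{-10m\Lambda}$. By Lemma 1, $\Omega\ge1$ at the start of $\Gamma$. If $\alpha$ is regular but not good, then $\int_{Z_\alpha\cap\{\Omega\le2\beta\}}|d\Omega|\ge\beta$.

Now $|\det(F,\Omega)'|=|X^T\nabla\Omega|\le\sqrt\Omega\,\|\nabla\Omega\|_1$. By (8) and Markov's inequality, the probability of failure is at most
$$\frac{\sqrt{2\beta}}{\beta}\sum_j\int_{Q\cap\{\Omega\le2\beta\}}\Big|\frac{\partial\Omega}{\partial\xi_j}\Big|\,d\xi.$$
On each line parallel to the $j$th axis, apply the one-dimensional case of Lemma 4 to $\Omega/(2\beta)$, with $k_1=25m\Lambda$. The integral along the line is at most $12800\beta m\Lambda^2$. So the probability is at most $12800\sqrt{2\beta}\,Nm\Lambda^2(2\Lambda)^m$. This is less than $1/4$, since $m\Lambda\ge16$. ∎

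Set $M=e^{12m\Lambda}$ and $K=200m\Lambda$. For good $\alpha$, parametrize $\Gamma$ by arc length as $\xi(s)$, $0\le s\le\ell$, and let $v=\xi'$. Choose the sign of $X$ so that $\theta$ increases at the start. Then $v=X/\sqrt\Omega$.

By (9), the least singular value of $F'$ on $\Gamma$ is at least $1/M$. Let $\zeta^\perp$ denote the component of a vector $\zeta$ orthogonal to $v$. Using also $F'v'=-F''[v,v]$, we obtain
$$\|\zeta^\perp\|\le M\|F'(\xi)\zeta\|,\qquad\|v'\|\le M^2.\tag{10}$$
At the point $\xi(s)$, define
$$\rho=\max\Big\{1,\ \max_{1\le k\le K}\|v^{(k)}(s)\|^{1/k}\Big\},\qquad\gamma(\tau)=\xi(s)+\sum_{k=0}^K\frac{v^{(k)}(s)}{(k+1)!}\tau^{k+1}.$$

The algorithm maintains a point $\hat\xi$ within distance $\omega$ of some $\xi(s)$. The precision $\omega$ is fixed in the proof of Theorem 4. One trial runs as follows.

**Initialization.** Draw $\alpha$. Approximate $\xi(0)$ by iterating the contraction of Lemma 1 at $t=t_0$.

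**Test.** Round the current prices to a rational vector $\hat p$, changing their logarithms by at most $\omega$. If $z(\hat p)\le\epsilon\mathbf 1$ in exact arithmetic, output $\hat p$.

**Predictor.** Choose $h\in[1/(16\rho),1/(8\rho)]$. Compute approximations $\hat\gamma$ and $\hat v$ of $\gamma(h)$ and $\gamma'(h)$, with errors at most $h/M^4$.

**Corrector.** Starting at $\hat\gamma$, take $\lceil\log_2(1/\omega)\rceil$ Newton steps for
$$\Psi(\zeta)=\big(F(\zeta)-\alpha,\ \hat v^T(\zeta-\hat\gamma)\big)=0.$$
Let $\hat\xi$ be the result, and return to the test. ∎

We first show that an iteration cannot jump to another branch.

**Lemma 7** *Let $\alpha$ be good and $s+1\le\ell$. Then Newton's method in the corrector converges to a point $\xi(s')$ with $s+h/2\le s'\le s+2h$. Its initial error is at most $M^{-4}$. Within that distance of $\xi(s')$, each exact step divides the error by at least 4.*

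**Proof** For complex $|\tau|\le1/(4\rho)$ we have $\|\gamma'(\tau)\|\le e^{1/4}$, and so $\gamma(\tau)\in Q_{1/2}$. On this disc the functions $F'(\gamma)\gamma'$ and $\gamma'^T\gamma'-1$ are bounded by $2M$. Both vanish to order $K+1$ at $0$. By Schwarz's lemma, they are bounded on $[0,h]$ by
$$\eta=2M2^{-K}\le M^{-9}.$$
In particular, $\|F(\gamma)-\alpha\|\le\eta h$ on $[0,h]$.

Let $E(\tau)=\gamma(\tau)-\xi(s+\tau)$, and write $v=v(s+\tau)$. Consider the longest initial part of $[0,h]$ on which $\|E\|^2\le\eta h$. There, (9) and (10) give
$$\|E^\perp\|\le M(\eta h+M\|E\|^2)\le2M^2\eta h,\qquad\|\gamma'^\perp\|\le M(\eta+2M\|E\|)\le3M^2\sqrt\eta.$$
Hence $|(v^T\gamma')^2-1|\le10M^4\eta<1$. Since $v^T\gamma'=1$ at $\tau=0$, it stays positive, and $|v^T\gamma'-1|\le10M^4\eta$. As $v'$ is orthogonal to $v$,
$$|(v^TE)'|\le\|v'\|\,\|E^\perp\|+|v^T\gamma'-1|\le12M^4\eta.$$
So $\|E\|\le14M^4\eta h<\sqrt{\eta h}$, and the initial part is all of $[0,h]$. We conclude that
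$$\|\hat\gamma-\xi(s+h)\|\le2h/M^4,\qquad\|\hat v-v(s+h)\|\le2/M^2.$$

For $|s'-s-h|\le6h/M^4$, (10) gives $\|\hat v-v(s')\|\le3/M^2$. On this interval, the function $\hat v^T(\xi(s')-\hat\gamma)$ has derivative at least $1/2$. Its modulus at the midpoint is at most $3h/M^4$. It therefore has a zero $s'$ in the interval. Thus $\Psi(\xi(s'))=0$ and $\|\hat\gamma-\xi(s')\|\le8h/M^4\le M^{-4}$.

By (10), $\|\Psi'(\xi(s'))^{-1}\|\le2M$. Also, $\Psi'$ is $M$-Lipschitz on $Q$. So a Newton step takes an error $r\le M^{-4}$ to at most $2M^2r^2\le r/4$. ∎

We charge the iterations to the quantity
$$V=\ell+\sum_{k=0}^K\sum_{j=1}^N\int_\Gamma\Big|d\ln\big(1+(v_j^{(k)})^2\big)\Big|.$$
Put $V=0$ when $\alpha$ is not good.

**Lemma 8** *(a) For good $\alpha$, an interval $[s,s+1/(32\rho)]\subset[0,\ell]$ contributes at least $c/N$ to $V$.*

*(b) For good $\alpha$ and $k\le K$, $\|v^{(k)}\|\le e^{CK^2}$ on $\Gamma$. Moreover, $\mathbb E\,V\le D\cdot\mathrm{poly}(m,\Lambda)$.*

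**Proof** (a) If $\rho=1$, the length of the interval suffices. Otherwise there are $k\ge1$ and $j$ such that $g=v_j^{(k-1)}$ satisfies
$$|g(s)|\le\rho^{k-1},\qquad|g'(s)|\ge\rho^k/\sqrt N.$$
If $|g'|$ falls to half its initial value within the interval, then $\ln(1+g'^2)$ changes by at least $\ln\frac{1+1/N}{1+1/(4N)}\ge c/N$.

If not, $g$ moves monotonically through a distance of at least $\beta\rho^{k-1}$, where $\beta=1/(64\sqrt N)$. Until it has covered exactly this distance, $1+g^2\le5\rho^{2k-2}$. At least half of the distance lies on one side of zero, and there $g^2$ changes by at least $\beta^2\rho^{2k-2}/4$. So $\ln(1+g^2)$ changes by at least $\beta^2/20$.

(b) Write $\partial=X^T\nabla$, so that $d/ds=\Omega^{-1/2}\partial$. By induction, $v^{(k)}=X^{[k]}/\Omega^{(3k+1)/2}$, where
$$X^{[0]}=X,\qquad X^{[k+1]}=\Omega\,\partial X^{[k]}-\tfrac{3k+1}2X^{[k]}\partial\Omega.$$
By (6), the entries of $X^{[k]}$ lie in $\mathcal R_{2m+k(6m+1)}$. Apply (9) and Cauchy's estimates on the shrinking sets $Q_{3/4-k/(4K)}$. Each step of the recursion multiplies the bound by at most $e^{CK}$. Hence $\|X^{[k]}\|\le e^{CK^2}$ on $Q_{1/2}$ for $k\le K$, which gives the first assertion.

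It also follows that $\Omega$ and $G_{kj}=\Omega^{3k+1}+(X_j^{[k]})^2$ have size $CK^2$. For good $\alpha$, they are at least $e^{-CK^2}$ on $\Gamma$. Since
$$\ln\big(1+(v_j^{(k)})^2\big)=\ln G_{kj}-(3k+1)\ln\Omega,$$
Lemma 5 and Theorem 3 bound $\mathbb E\,V$. ∎

**Theorem 4** *Let $(A,W)$ satisfy Assumption 1, and let $A$, $W$ and $\epsilon\in(0,1]$ be rational, of total bit length $L$. With restarts, the algorithm outputs a rational $\epsilon$-equilibrium after an expected $D\cdot\mathrm{poly}(m,\Lambda)$ iterations. It uses an expected $D\cdot\mathrm{poly}(L)$ bit operations and $\mathrm{poly}(L)$ space. Its output is always correct.*

**Proof** The test guarantees correctness. Let $\alpha$ be good and $\omega\le\epsilon/100$.

*Number of iterations.* Changing each $\ln p_j$ by at most $2\omega$ multiplies each demand by at most $e^{4\omega}$. By (7), the test can therefore fail only if $\lambda<3/\epsilon$ at $\xi(s)$. In that case $\ell-s\ge\ln(100/3)>1$. By Lemma 7, the iteration advances along $\Gamma$ by at least $1/(32\rho)$. By Lemma 8(a), the trial succeeds within $1+CNV$ iterations.

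*Precision.* Compute the Taylor coefficients of the solution of $\xi'=X(\xi)/\sqrt{\Omega(\xi)}$ one order at a time, by truncated power series arithmetic. Evaluate determinants without division [4]. This takes $\mathrm{poly}(L)$ arithmetic operations, square roots and exponentials. The exponentials are needed only to recover $p$ and $\lambda$ from $\xi(s)$.

At the exact point $\xi(s)$, the only divisors and radicands are positive integers and the numbers $p_j,\lambda,a_i^Tp,\Omega,\sqrt\Omega$. These numbers lie between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$. Every intermediate value is a polynomial in them, their reciprocals, the data and the entries of the $v^{(k)}$. This polynomial has degree $\mathrm{poly}(L)$, and the absolute values of its coefficients sum to at most $2^{\mathrm{poly}(L)}$. By Lemma 8(b), the intermediate values and $1/h$ are at most $2^{\mathrm{poly}(L)}$.

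Each operation, and hence the whole computation, therefore magnifies sufficiently small errors by at most $2^{\mathrm{poly}(L)}$. So some $\omega=2^{-\mathrm{poly}(L)}$ allows the predictor to be computed from $\hat\xi$ with the stated accuracy. By Lemma 7, Newton steps computed with error at most $\omega/4$ restore the precision $\omega$. The initialization converges geometrically. Thus each stage takes polynomial time, and only polynomially many bits of $\alpha$ are ever needed.

*Restarts.* By Lemmas 6 and 8(b) and Markov's inequality, with probability at least $1/2$ the vector $\alpha$ is good and $V\le D\cdot\mathrm{poly}(m,\Lambda)$. Abandon a trial if it exceeds the resulting number of iterations, or if one of its stages is undefined or exceeds its polynomial time bound. Then start again with a new $\alpha$. The expected number of trials is at most 2. ∎

**Corollary 1** *Under the assumptions of Theorem 4, an $\epsilon$-equilibrium can be computed in expected time $m^{O(m)}\mathrm{poly}(L)/\epsilon$. In particular, there is a Las Vegas fully polynomial approximation scheme for economies with $m=O(\log L/\log\log L)$ goods.*

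**Proof** We have $\Lambda^{2m}\le(2m)!\,e^\Lambda$ and $e^\Lambda\le e^8m/\epsilon$. ∎

## 7 Economies with a long primary path

We now show that both terms of (1) reflect the actual behavior of the path.

**Theorem 5** *There is an absolute constant $C_1$ with the following property. Let $m\ge3$, $k\ge1$ and $n\ge m(2k+4)$ be integers, and let $\ln(1/\epsilon)\ge C_1(\sqrt k+\ln m)$. Then there is a Leontief economy with $n$ traders and $m$ goods such that, for every regular $\alpha\in[-\frac12,\frac12]^m$, the part of $\Gamma$ up to its first $\epsilon$-equilibrium has length at least $(2k-1)^{m-2}$. This part has at least $(2k-1)^{m-2}-1$ turning points.*

**Proof** *Step 1: an oscillating function.* Put
$$\Lambda_0=\sqrt k+\ln(100m),\quad\delta=\Lambda_0/k,\quad\sigma=e^{-15\Lambda_0},\quad\sigma_i=\sigma e^{i\delta},\quad\bar\sigma=\sigma_{2k-1},\quad r^*=\frac1{6m}.$$
Then $1/\delta\le\Lambda_0$ and $e^{\Lambda_0}\le\bar\sigma/\sigma\le e^{2\Lambda_0}$. With $S=100/\sigma$, define
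$$B(r)=\prod_{i=0}^{k-1}\frac{(r-\sigma_{2i})^2}{(r+\sigma_{2i})(r+\sigma_{2i+1})},\qquad g(r)=\frac{r}{r+\sigma/10}\cdot\frac{\sigma+r^*B(r)}2,\qquad f(r)=\frac{r^2}{S+r}.$$
Since $\int_0^\infty\ln\coth(x/2)\,dx=\pi^2/4$ and the integrand decreases,
$$\prod_{i\ge1}\coth(i\delta/2)\le e^{2.5\Lambda_0}.\tag{11}$$

For $r\ge0$ we have $0\le B(r)\le1$. At $r=\sigma_l$ with $l$ odd, the $i$th factor of $B$ is at least $e^{-\delta}\tanh^2(|l-2i|\delta/2)$. So $B(\sigma_l)\ge e^{-11\Lambda_0}$ by (11). Consequently, for $0\le l\le2k-1$,
$$\begin{array}{ll}0\le g(r)\le2r^*/3\ \ (r\ge0),\qquad&g(r)\ge\sigma/4\ \ (r\ge\sigma/10),\\ g(\sigma_l)\le\sigma/2\ \ (l\text{ even}),&g(\sigma_l)\ge2\bar\sigma\ \ (l\text{ odd}).\end{array}\tag{12}$$

The function $g(r)/r$ has a partial fraction expansion $\sum_s\beta_s/(r+s)$, where $s$ ranges over $\sigma/10,\sigma_0,\dots,\sigma_{2k-1}$. The residue of $B$ at $-\sigma_l$ has modulus at most
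$$2\sigma_l\prod_{i\ne l}\coth(|i-l|\delta/2)\le2\sigma_le^{5\Lambda_0}.$$
Similarly, $|B(-\sigma/10)|\le\frac{11}9e^{2.5\Lambda_0}$. Hence $|\beta_s|\le e^{C\Lambda_0}$ for all $s$.

*Step 2: the economy.* Number the goods $0,\dots,J$, where $J=m-1$. Let $\mathbf e_j$ be the unit vectors, and put $r_j=p_j/p_0$. For $s>0$ and real $\beta$, a trader of *type $(j,s,\beta)$* has coefficients and endowment
$$a=s\mathbf e_0+\mathbf e_j,\qquad w=(|\beta|/s)\,a+\beta\mathbf e_0\ge0.$$
This trader exchanges only goods $0$ and $j$, and has net demand $\beta/(s+r_j)$ for good $j$. Take the following traders:

- for $1\le j\le J$, one who owns a unit of good $j$ and wants only good $j-1$;
- for $1\le j\le J$, one of type $(j,S,S)$;
- for $1\le j<J$ and each $s$ in the expansion, one of type $(j,s,-\beta_s)$.

Multiply all endowments by $\chi=e^{-C\Lambda_0}$, chosen so that the total of each good is less than 1. Give the rest of each good to a new trader who wants only that good. There are now at most $m(2k+4)$ traders, and we split one into equal parts to obtain exactly $n$. The excess demand satisfies
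$$r_jz_j/\chi=r_{j+1}-f(r_j)-g(r_j)\quad(1\le j<J),\qquad r_Jz_J/\chi=-f(r_J).\tag{13}$$

*Step 3: every $\epsilon$-equilibrium has $r_J<\sigma/10$.* Let $R=\max_jr_j$. At an $\epsilon$-equilibrium, Walras' law gives $-r_jz_j\le\epsilon mR$. Since $f(r)\ge r-S$ and $g\ge0$, backward induction in (13) gives $R\le m(S+\epsilon mR/\chi)$. For $C_1$ large enough, this implies $R\le2mS$ and then
$$f(r_J)\le2\epsilon m^2S/\chi<f(\sigma/10).$$
The claim follows because $f$ is increasing.

By Lemma 1, $r_J>r^*$ at the start of $\Gamma$. Let $\Gamma'$ be the subarc that ends at the first $\epsilon$-equilibrium and begins at the last earlier point with $r_J=r^*$. On $\Gamma'$ we have $r_J\le r^*$.

*Step 4: the equations on $\Gamma'$.* Put $\mu=1/(\chi\lambda)$ and $\nu=\mu/p_0$. Then (5) reads
$$r_jz_j/\chi=\mu b_jr_j-\nu,\qquad m\nu=\mu\sum_{j=0}^Jb_jr_j.\tag{14}$$
The second equation gives $\mu\le2m\nu$ and $|\mu b_jr_j-\nu|\le m\nu$. On $\Gamma'$ it follows that $\mu b_Jr_J\le\nu/2$. The equation for good $J$ then gives
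$$f(r_J)\le\nu\le2f(r_J).\tag{15}$$
In particular $m\nu\le\sigma/100$. By (13) and (14), for $1\le j<J$,
$$r_{j+1}\ge g(r_j)-\sigma/100,\qquad\text{and}\qquad r_{j+1}\le g(r_j)+\sigma/50\ \text{ if }r_j\le1.\tag{16}$$

By (12) and (16), $r_j\le r^*$ implies $r_{j+1}<r^*$. Hence $r_1>r^*>\bar\sigma$ at the beginning of $\Gamma'$. Likewise, $r_j\ge\sigma/10$ implies $r_{j+1}\ge\sigma/10$. Hence $r_1<\sigma$ at the end of $\Gamma'$.

*Step 5: counting.* Call a subarc of $\Gamma'$ a *$j$-crossing* if $r_j$ stays in $[\sigma,\bar\sigma]$ on it and takes the two extreme values at its ends. By Step 4 there is a 1-crossing.

On a $j$-crossing with $j<J$, the ratio $r_j$ takes the values $\sigma_0,\dots,\sigma_{2k-1}$ in this order or its reverse. At these points $r_{j+1}$ is alternately below $\sigma$ and above $\bar\sigma$, by (12) and (16). So the crossing contains $2k-1$ disjoint $(j+1)$-crossings. The 1-crossing therefore contains $(2k-1)^{m-2}$ disjoint $J$-crossings. On each of them $x_J-x_0$ changes by at least $\Lambda_0$, so each has length at least 1.

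On the 1-crossing, every $r_j$ is at most 1. So $1/(2m)\le\nu/\mu\le3/2$ by (14). Now (15) gives
$$\mu\le4m\sigma^2/S\ \text{ where }r_J=\sigma,\qquad\mu\ge\bar\sigma^2/(3S)\ \text{ where }r_J=\bar\sigma.$$
The second bound exceeds the first, since $\bar\sigma/\sigma\ge100m$. Thus $t$ traverses a fixed interval at least $(2k-1)^{m-2}$ times, and has at least $(2k-1)^{m-2}-1$ local extrema. Each of them is a turning point. ∎

**Corollary 2** *Let $m\ge3$, $n\ge6m$ and $\epsilon\le m^{-C_2}$, where $C_2$ is a sufficiently large absolute constant. Put $q=\min\{n/m,\ln^2(1/\epsilon)\}$. Then*
$$(cq)^{m-2}\ \le\ \sup_{A,W}\mathbb E\,\ell\ \le\ (Cq)^{m+2}\ln^3(1/\epsilon),$$
*where the supremum is over the economies with $n$ traders and $m$ goods that satisfy Assumption 1.*

**Proof** For the lower bound, apply Theorem 5 with $k=\max\{1,\lfloor c'q\rfloor\}$, where $c'>0$ is a small absolute constant. For the upper bound, note that $\Lambda\le2\ln(1/\epsilon)$ and $\binom{n+m}{m}\le(4n/m)^m$. Hence $mD\le(Cq)^{m+2}$, and Theorem 3 applies. ∎
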